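\documentclass{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1.15in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{booktabs}
\usepackage{enumitem}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cX}{\mathcal X}
\newcommand{\cL}{\mathcal L}
\newcommand{\cO}{\mathcal O}
\newcommand{\cP}{\mathcal P}
\newcommand{\fm}{\mathfrak m}
\newcommand{\lct}{\operatorname{lct}}
\newcommand{\vol}{\operatorname{vol}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\eps}{\varepsilon}

\title{Same Tangent, Different Complexity:\\
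The Learning Coefficient of Error-Corrected Lookup}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A lookup table has a free entry for each input, and its Bayesian complexity is proportional to the number of entries. Later layers can lower this cost by correcting perturbations of the entries, but those layers can be perturbed too. We determine the net cost for sufficiently wide finite networks with a non-polynomial analytic activation and $L$ bottlenecks, fitted to any full-support conditional distribution on a finite domain. For scalar bottlenecks we compute the global learning coefficient exactly at every depth. With binary outputs, a class of $n$ inputs sharing a target contributes $(1+\tau^L(n-1))/2$, where $\tau$ is the piecewise-linear inverse of the triangular numbers. Each bottleneck therefore takes roughly a square root. For bottleneck widths $d_0,\ldots,d_{L-1}$, the contribution grows as $n^\gamma$ with $\gamma=\prod_l d_l/(d_l+1)$, and we find the leading constant. We also find the infinite-depth limit when the bottlenecks have a common width smaller than the number of labels. For softened modular addition, scalar bottlenecks lower the coefficient from $p^2(p-1)/2$ toward $p^2/2$. Shuffling the addition table changes none of these values.
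\end{abstract}

\section{Introduction}

Imagine a system that stores a separate code for every question and passes the retrieved code through several clean-up stages. Each stage pushes nearby codes together. A small change to one stored code then has almost no effect on the answer. The system has memorized its answers, yet it responds to small interventions as though its weights were tied. Should it be charged for a table or for a shared rule?

\citet{lzicar2026} compares mechanisms through \emph{implementation charts}, local families of logit perturbations through one predictive distribution. In that work a lookup chart pays for every input, while a chart with exact group sharing pays according to a count of orbits. Its Appendix~D notes that a coordinate protected to higher order costs less than an unprotected one. We ask what happens when the protection has to be built from the network's own parameters. This is a Bayesian version of the difficulty studied by \citet{vonneumann1956}: the device that corrects errors is itself subject to error.

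\paragraph{A running example.}
Take two classes of $n$ inputs with softened binary labels, and give each input a scalar code. The codes of one class agree to within $\delta$ on a parameter set of volume about $\delta^{n-1}$. The next stage reduces their spread to $\delta^r$ if its first $r-1$ derivatives are at most $\delta^{r-1},\ldots,\delta$. That costs a further factor $\delta^{r(r-1)/2}$. As a power of the new spread, the total volume has exponent
\[
  \frac{n-1}{r}+\frac{r-1}{2},
\]
whose minimum over $r$ is about $\sqrt{2n}$. Later stages can repeat the step. We prove that no other arrangement of the parameters does better. For $n=26{,}797$, the learning coefficients with $0,1,2,3,4,5$ bottlenecks are exactly
\[
  26{,}797,\qquad 232,\qquad 22,\qquad 7,\qquad 4,\qquad 3,
\]
and the limit is $2$. Tying the logits within each class would give $1$.

\paragraph{Main contributions.}
\begin{itemize}[leftmargin=*,itemsep=2pt]
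\item \textbf{An exact formula at every depth.} Theorem~\ref{thm:scalar} gives the global learning coefficient of wide networks with scalar bottlenecks. It covers ordinary fully connected tanh networks. The value is attained at a point whose tangent chart is exactly a group-shared chart (Proposition~\ref{prop:tangent}).
\item \textbf{Sharp asymptotics for all bottleneck widths.} Theorem~\ref{thm:general} gives the exponent and the leading constant as the classes grow. Its lower bound follows from an inequality between colength and log canonical threshold.
\item \textbf{The cost that depth cannot remove.} Theorem~\ref{thm:floor} shows that, with bottlenecks of width $d$ smaller than the number of labels, each class of more than $d$ inputs costs $d(d+1)/4$ more than exact sharing in the infinite-depth limit.
\end{itemize}

\paragraph{Why is a lower bound difficult?}
A network need not collapse a class to one point. It can form clusters at several scales, place a class near a curve, or use degenerate neurons to flatten many regions together. A global lower bound must allow all of these at every layer. We first compare each fitting parameter with a composition of random polynomials. We then carry negative moments of interpolation determinants through that composition. No explicit resolution of singularities is needed.

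\section{Finite-output networks with bottlenecks}
\label{sec:setup}

Let $\cX$ consist of $N$ inputs of positive probability, and let $q_x$ be a full-support distribution on $k\ge2$ labels. Put $D=k-1$. Using logit contrasts, we identify the space of logits modulo per-input constants with $\cL=(\R^D)^{\cX}$. Let $z^*\in\cL$ represent $q$. The population KL loss vanishes only at $z^*$ and is comparable to $|z-z^*|^2$ nearby \citep[Lemma~3.1]{lzicar2026}.

The \emph{classes} $\cX_1,\ldots,\cX_m$ are the level sets of $x\mapsto q_x$. Their sizes are $n_1,\ldots,n_m$. Inputs are presented as distinct vectors $\xi_x\in\R^{d_{-1}}$, which are otherwise arbitrary.

\begin{definition}[Bottleneck network]
Fix a real-analytic, non-polynomial function $\sigma:\R\to\R$ and write $\sigma_w(u)=\sigma(w\cdot(u,1))$. A network with $L$ \emph{bottlenecks} of widths $d_0,\ldots,d_{L-1}$ computes
\[
  \chi(\theta)_x=f_L\circ\cdots\circ f_0(\xi_x),
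\]
where $d_L=D$ and the block $f_l:\R^{d_{l-1}}\to\R^{d_l}$ is
\begin{equation}
  f_l(u)=\phi_l\Big(S_lu+b_l+\sum_{h=1}^{H_l}a_{lh}\,\sigma_{w_{lh}}(u)\Big).
  \label{eq:block}
\end{equation}
The parameter $\theta$ lists all $a_{lh},b_l\in\R^{d_l}$ and $w_{lh}\in\R^{d_{l-1}+1}$. Each $S_l$ is a fixed matrix. Each $\phi_l$ applies to every coordinate a fixed real-analytic function with nowhere-vanishing derivative, and $\phi_L$ is the identity.
\end{definition}

Taking $S_l=0$ and using tanh for $\sigma,\phi_0,\ldots,\phi_{L-1}$ gives a fully connected network with hidden widths $H_0,d_0,H_1,\ldots,d_{L-1},H_L$. Taking $S_l$ and $\phi_l$ to be identities gives a residual block. The vectors $f_0(\xi_x)$ play the role of stored codes. All results also hold when they are replaced by a free table with entries in $[-B,B]$, for the bound $B$ below.

Let $\Theta_B$ be the set where all entries of $w_{lh}$ and $b_l$ lie in $[-B,B]$ and $\sum_h\|a_{lh}\|_1\le B$ for each $l$. On $\Theta_B$ the bottleneck states are bounded independently of the $H_l$. For a smooth positive prior on $\Theta_B$, the \emph{learning coefficient} $\lambda$ is characterized by
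\begin{equation}
  \vol\{\theta\in\Theta_B:|\chi(\theta)-z^*|\le\eps\}=\eps^{2\lambda+o(1)}
  \qquad(\eps\to0)
  \label{eq:lambda}
\end{equation}
\citep{watanabe2009}. Restricting to a small neighborhood of a fitting parameter defines its local learning coefficient (LLC).

\begin{definition}[Wide networks]
A statement holds for \emph{wide} networks if there is $B_0$ such that, for each $B\ge B_0$, it holds whenever every $H_l$ exceeds some finite $H_*(B)$. The thresholds may depend on the target, the encodings, and the fixed parts of the architecture.
\end{definition}

We assume $L\ge1$. A wide network with $L=0$ has the lookup value $ND/2$, by the estimates for block $0$ in Appendices~\ref{app:upper} and~\ref{app:comparison}.

\section{What does first-order geometry see?}
\label{sec:tangent}

Let $G$ be the group that permutes the inputs within each class and fixes the labels. Its fixed space $\cL^G$ consists of the logit perturbations that are constant on classes. The orbit count of \citet[Theorem~5.2]{lzicar2026} gives this shared chart rank $r_G=mk-m=mD$ and learning coefficient $mD/2$.

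\begin{proposition}[Corrected lookup has a shared tangent]
\label{prop:tangent}
A wide network has an interior parameter $\theta^\circ$ with $\chi(\theta^\circ)=z^*$ whose tangent image is exactly $\cL^G$.
\end{proposition}

\begin{proof}[Proof sketch]
Give the inputs of each class a common code. Make every later block flat at the $m$ states that it receives. Only the last block then moves the logits to first order, and it moves each class as a unit. Appendix~\ref{app:upper} gives the construction.
\end{proof}

The network at $\theta^\circ$ is thus first-order mechanism equivalent to the shared chart, although no weights are tied. Its rank records the number of orbits. The results below show how the learning coefficient depends on their sizes.

\section{Measuring the learning coefficient: a polynomial comparison}
\label{sec:comparison}

Put $R=N^2$. Write $\cP_R$ for the complex polynomials of degree at most $R$ in the relevant number of variables, with the Euclidean norm on coefficients.

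\begin{definition}[Reference process]
\label{def:reference}
For $n\le N$, draw $u_1^0,\ldots,u_n^0$ independently and uniformly from a ball in $\C^{d_0}$. Set $u_i^l=p_l(u_i^{l-1})$, where all coordinates of the maps $p_l:\C^{d_{l-1}}\to\C^{d_l}$ are independent and uniform on balls in $\cP_R$. All balls are centered at zero. Define
\[
  Q_n(\eps)=\sup_{y\in\C^D}\Pr\Big(\max_{i\le n}|u_i^L-y|\le\eps\Big).
\]
\end{definition}

\begin{lemma}[Polynomial comparison]
\label{lem:comparison}
In a wide network, let $\theta^*\in\Theta_B$ satisfy $\chi(\theta^*)=z^*$. If $\theta$ is uniform on a sufficiently small complex polydisc around $\theta^*$, then, for suitable radii in Definition~\ref{def:reference},
\begin{equation}
  \Pr\big(|\chi(\theta)-z^*|\le\eps\big)\le C\prod_{j=1}^m Q_{n_j}(\eps).
  \label{eq:comparison}
\end{equation}
Consequently, if $Q_n(\eps)\le\eps^{2\kappa(n)-o(1)}$ for every choice of radii, then $2\lambda\ge\sum_j\kappa(n_j)$.
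\end{lemma}

\paragraph{How to read the lemma.}
The parameter $\theta^*$ is arbitrary. Its neurons may coincide or have zero weights. Such degeneracies give a wide network no advantage in volume exponent over a model with a separate polynomial for each class at each layer. In particular, the classes cannot split the cost of a corrector. The factor $2$ in the exponent of $Q_n$ reflects complex volume.

\begin{proof}[Proof sketch]
Given the inner weights, the output density of a block is controlled by an inverse Gram determinant. Disjoint groups of neurons supply independent minors. With enough groups, only a small negative moment of each minor is needed, and such moments are uniformly controlled in analytic families. A bounded interpolation lemma converts the result into the polynomial bound. See Appendix~\ref{app:comparison}.
\end{proof}

\section{Learning coefficients from class sizes}
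\label{sec:main}

\subsection{Scalar bottlenecks}
Let $T:[0,\infty)\to[0,\infty)$ interpolate the values $T(b)=b(b+1)/2$ linearly between integers. It is the maximum of the lines $t\mapsto rt-r(r-1)/2$ over integers $r\ge1$, so its inverse is
\begin{equation}
  \tau(c)=\min_{r\in\{1,2,\ldots\}}\Big(\frac cr+\frac{r-1}2\Big).
  \label{eq:tau}
\end{equation}
Write $\tau^j$ for the $j$-fold iterate. We have $\tau(c)=c$ on $[0,1]$ and $\tau(c)\sim\sqrt{2c}$ as $c\to\infty$.

\begin{theorem}[Exact coefficient at every depth]
\label{thm:scalar}
A wide network with $d_0=\cdots=d_{L-1}=1$ has learning coefficient
\begin{equation}
  \lambda=\frac{mD}{2}+\frac D2\sum_{j=1}^m
  \tau\!\left(\frac{\tau^{L-1}(n_j-1)}{D}\right).
  \label{eq:scalar}
\end{equation}
The parameter $\theta^\circ$ of Proposition~\ref{prop:tangent} can be chosen to have this LLC.
\end{theorem}

\begin{proof}[Proof sketch]
The running example gives the upper bound. For the lower bound, we combine the largest Vandermonde determinants of a tuple $u$ into a function $\Phi_c(u)$, homogeneous of degree $c$. If $\Phi_c^{-2\rho}$ has finite mean for every $\rho<1$ before a random polynomial is applied, then the same holds for $\Phi_{\tau(c)}$ afterward. This property is inherited whatever clusters the states form. Appendices~\ref{app:flatten} and~\ref{app:scalar} prove the two bounds.
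\end{proof}

\subsection{Arbitrary bottleneck widths}
For $l=1,\ldots,L$, writing $d=d_{l-1}$, define
\begin{equation}
  \psi_l(\nu)=\frac1{d!}\left(\frac{(d+1)!\,\nu}{d_l}\right)^{d/(d+1)}.
  \label{eq:psi}
\end{equation}
Then $\Psi=\psi_L\circ\cdots\circ\psi_1$ is an explicit constant times $\nu^\gamma$, where $\gamma=\prod_{l=0}^{L-1}d_l/(d_l+1)$.

\begin{theorem}[Exponent and leading constant]
\label{thm:general}
Fix $L$ and $d_0,\ldots,d_L$. Wide networks satisfy
\begin{equation}
  \lambda=(1+o(1))\,\frac D2\sum_{j=1}^m\Psi(n_j)
  \qquad\text{as }\min_jn_j\to\infty .
\end{equation}
For all class sizes, $\lambda$ is within constant factors of $\sum_jn_j^\gamma$. These constants and the rate of convergence depend only on $d_0,\ldots,d_L$.
\end{theorem}

Block $l$ thus turns a table with $\nu$ effective entries into one with $\psi_l(\nu)$ effective entries. The proof gives this reading a precise meaning.

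\begin{proof}[Proof sketch]
Suppose $\nu$ states have a bounded joint density. Select states greedily to make an interpolation determinant large. After $j$ selections, the polynomials vanishing at the selected states generate an ideal of colength at most $j$. The inequality of \citet{dfem2004} bounds the number of fresh states needed for the next selection. Summing these numbers yields about $\psi_l(\nu)$ states whose images again have a bounded joint density. Flattening equally in all directions gives the same constant from above. See Appendices~\ref{app:flatten} and~\ref{app:general}.
\end{proof}

\subsection{The infinite-depth limit}

\begin{theorem}[The cost that depth cannot remove]
\label{thm:floor}
Let $d_0=\cdots=d_{L-1}=d\le D$, and put
\[
  \Delta(n)=\sum_{i=1}^{\min(d,n-1)}(d-i+1).
\]
Then wide networks satisfy
\begin{equation}
  0\le 2\lambda-mD-\sum_{j=1}^m\Delta(n_j)\le dN\,2^{-\lfloor(L-1)/d\rfloor}.
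\end{equation}
If every $n_j>d$, then $\lambda\to r_G/2+md(d+1)/4$ as $L\to\infty$.
\end{theorem}

\begin{proof}[Proof sketch]
A block can remove one direction from an $i$-dimensional cloud by meeting $d-i+1$ conditions. After $d$ blocks the spread has been squared, which halves the excess exponent. In the other direction, negative moments of a product of simplex heights remain finite through every block. See Appendices~\ref{app:fold} and~\ref{app:floor}.
\end{proof}

\section{Modular addition: corrected lookup versus the cyclic rule}
\label{sec:modular}

Let $\cX=\mathbb Z_p^2$, and let $q(y\mid a,b)$ be proportional to $\exp(\beta\mathbf 1[y=a+b])$ with $0<\beta<\infty$. There are $p$ classes of size $p$, and $D=p-1$. The argument of the outer $\tau$ in Eq.~\eqref{eq:scalar} is at most one, which gives the following.

\begin{corollary}[Different function, same coefficient]
\label{cor:modular}
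For softened modular addition, a wide network with $L$ scalar bottlenecks has
\[
  \lambda=\frac p2\Big(p-1+\tau^{L-1}(p-1)\Big).
\]
This equals $p(p-1)$ for $L=1$ and tends to $p^2/2$. The same formula holds after any permutation of the $p^2$ entries of the addition table.
\end{corollary}

\begin{table}[htbp]
\centering
\caption{Learning coefficients for softened modular addition. The lookup and cyclic values are from \citet{lzicar2026}. The middle columns evaluate Corollary~\ref{cor:modular}.}
\label{tab:modular}
\vspace{0.4em}
\begin{tabular}{rrrrrrr}
\toprule
$p$ & Lookup & $L=1$ & $L=2$ & $L=3$ & $L\to\infty$ & Cyclic chart\\
\midrule
5 & 50 & 20 & $95/6$ & $85/6$ & $25/2$ & 2\\
7 & 147 & 42 & $63/2$ & $28$ & $49/2$ & 3\\
11 & 605 & 110 & $77$ & $407/6$ & $121/2$ & 5\\
\bottomrule
\end{tabular}
\end{table}

Lookup and the cyclic chart differ by a factor $p^2$ (Table~\ref{tab:modular}). In the limit, error correction recovers a factor $p-1$, using only the repetition of answers. The cyclic chart also relates different answers to one another, and that relation does not lower the coefficient of these networks.

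\section{Consequences for Bayesian model selection}
\label{sec:slt}

In singular learning theory, the leading complexity penalty in the free energy is $\lambda$ times the logarithm of the sample size \citep{watanabe2009}. In Eq.~\eqref{eq:scalar}, the first term is the penalty for exact sharing and the second is the charge for imitating it without ties. The second term is positive whenever some class has two inputs. The tied model is then asymptotically preferred, although it has the same tangent image as the network at $\theta^\circ$.

The difference shrinks quickly with depth. Since $\tau(c)\le\sqrt{2c}$ and $\tau(c)-1\le(c-1)/2$, a total of $O(\log\log N+\log(1/\eta))$ scalar bottlenecks brings the contribution of each class within $\eta$ of its limit. Any softened binary labeling can therefore have a learning coefficient below $3$ at depth $O(\log\log N)$. Memorizing solutions are often expected to be fragile and to have large LLCs \citep[see, for example,][]{zhang2026}. For the networks studied here, a small coefficient does not by itself indicate that the labels follow a rule.

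\section{Related work}
\label{sec:related}

\paragraph{Charts and error correction.}
The lookup and shared charts, first-order equivalence, and the modular example come from \citet{lzicar2026}. The idea that error correction lowers a learning coefficient is due to \citet{murfet2025}, who derive upper bounds for Turing machines with run-time correction. We optimize over the correctors available to a network and prove matching lower bounds.

\paragraph{Shallow nonlinear networks.}
\citet{aoyagi2005} found a square-root dependence on width for tanh networks with one input and one hidden layer. \citet{kurumadani2026} gives a counting upper bound for general analytic activations and shows that it need not be tight. One step of our recursion~\eqref{eq:recursion} has the same form as that count, with stored codes in place of redundant input weights. What is new here is its iteration through depth and the proof of optimality, exact for scalar bottlenecks and to leading order for all widths.

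\paragraph{Deep and polynomial networks.}
Exact coefficients are known for deep linear networks \citep{aoyagi2024,lehalleur2024}. The number $d(d+1)/2$ appears there as the codimension of a vanishing long product of square matrices, and Theorem~\ref{thm:floor} adapts the corresponding sequence of rank drops. \citet{cullen2026} compute LLCs for quadratic networks on modular arithmetic. \citet{graziani2026} computes coefficients of polynomial networks at parameters of maximal rank and gives upper bounds where the rank drops. We know of no published counterpart of Theorems~\ref{thm:scalar}--\ref{thm:floor} for non-polynomial analytic activations.

\paragraph{Bottlenecks and collapse.}
Infinitely wide networks with bottlenecks are deep Gaussian processes \citep{agrawal2020}, and such processes can contract their inputs with depth \citep{dunlop2018}. Our comparison holds at finite width and at all small scales, which convergence in distribution does not provide. The common class states at $\theta^\circ$ resemble the within-class collapse observed by \citet{papyan2020}.

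\paragraph{Tools.}
We rely on the theorems of \citet{dk2001} and \citet{dfem2004}. The greedy selections follow the construction of Leja points, and the monotonicity in Appendix~\ref{app:scalar} is Fekete's \citep[see][]{saff1997}. Lemma~\ref{lem:moment} uses the Bautin-ideal argument \citep{roytwarf1997}. The principle that summing many independent copies of a map improves its singularities appears in \citet{glazer2019}.

\section{Limitations}
\label{sec:limitations}

The width threshold comes from compactness, and we give no numerical bound for it. It may grow with the domain and the depth, so limits in $n_j$ or $L$ are taken along networks that remain wide. The proofs require analytic activations and do not cover ReLU. For bottlenecks wider than one, we obtain the two limits above but no exact formula at all class sizes and depths. We do not compute multiplicities.

The learning coefficient describes the regime in which every input has been observed many times. Bounded terms in the free energy can depend on the arrangement of the labels and can dominate at practical sample sizes. The results make no claim about unseen inputs or about the parameters reached by training.

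\section{Conclusion}
A lookup table followed by perturbable correctors can have the tangent chart of a shared rule. With scalar bottlenecks, its learning coefficient is half the orbit-count rank plus an explicit function of the orbit sizes. A bottleneck of width $d$ raises the effective size of a large class to the power $d/(d+1)$, and narrow bottlenecks leave a fixed positive charge at infinite depth. An exact formula for wider bottlenecks and an effective width threshold remain open.

\appendix

\section{Background results}
\label{app:background}

We write $A\lesssim A'$ for $A\le CA'$, where $C$ does not depend on the small scales or on the states being conditioned on. For a holomorphic map $F$ into $\C^s$, let $\lct_z(F)$ be the supremum of those $c$ for which $|F|^{-2c}$ is integrable near $z$. It depends only on the ideal generated by the components of $F$ in the local ring $\cO_z$. We use three known facts.

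\begin{enumerate}[label=(F\arabic*),leftmargin=*]
\item \emph{Real and complex thresholds.} If $F$ is real analytic near a real point $z$ and $0<c<\lct_z(F)$, then $|F|^{-c}$ is integrable on a real neighborhood of $z$. Indeed, take a log resolution of the ideal defined over $\R$ \citep{hironaka1964}. The complex threshold is a minimum over its divisors, and the real threshold is the same minimum over those with real points \citep[compare][]{saito2007}.

\item \emph{Uniform integrability.} Let $\mathcal F$ be a family of holomorphic maps on a connected open set, compact for locally uniform convergence and not containing the zero map. Let $\mathcal K$ be a compact subset. Then $c_0=\inf_{F\in\mathcal F,z\in\mathcal K}\lct_z(F)$ is positive, and $\sup_{F\in\mathcal F}\int_{\mathcal K}|F|^{-2c}<\infty$ for $0<c<c_0$. This follows by compactness from \citet[Main Theorem~0.2]{dk2001}, applied to $\log|F|$. That theorem gives lower semicontinuity of the threshold on $\mathcal K$, and $L^1$ continuity of $|F|^{-2c}$ below the threshold.

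\item \emph{Colength.} If an ideal $J\subset\cO_z$ in $d$ variables has $\dim\cO_z/J\le j$, where $j\ge1$, then
\[
  \lct_z(J)\ge\ell_d(j):=\frac{d}{(d!\,j)^{1/d}}
\]
\citep[Theorem~1.1]{dfem2004}.
\end{enumerate}

We also use Hermite interpolation. Polynomials of degree at most $N^2$ realize arbitrary Taylor polynomials of degree less than $N$ at up to $N$ distinct points. To prescribe the data at one point, multiply a polynomial of degree less than $N$ by the $N$th powers of affine forms that vanish at the other points but not at that one. The next lemma is a standard approximation argument \citep[see][]{pinkus1999}.

\begin{lemma}[Neurons realize Taylor data]
\label{lem:jets}
Let $Z\subset\R^d$ be finite and let $U\subset\R^{d+1}$ be open and nonempty. For every $r$, the span of finitely many $\sigma_w$ with $w\in U$ realizes every collection of Taylor polynomials of degree at most $r$ at $Z$.
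\end{lemma}

\begin{proof}
Suppose that a linear functional $\Lambda$ of these Taylor coefficients annihilates $\sigma_w$ for $w\in U$. By analyticity it does so for all $w$. Differentiating in the first $d$ entries of $w$ at $w=(0,b)$ gives $\sigma^{(|\alpha|)}(b)\Lambda(u^\alpha)=0$ for every $b$ and $\alpha$. No derivative of $\sigma$ vanishes identically, so $\Lambda$ annihilates all polynomials. Hermite interpolation gives $\Lambda=0$.
\end{proof}

\section{Proof of the tangent proposition and the upper bounds}
\label{app:upper}

\subsection{The base point}
For each $l<L$, choose distinct points $z_{l,1},\ldots,z_{l,m}$ in the range of $\phi_l$. Let $z_{L,j}$ be the target contrast of class $j$. Fix an integer $r_*\ge1$ at least as large as every order $r_l$ used in Appendix~\ref{app:flatten}.

By Lemma~\ref{lem:jets}, we can choose $f_0$ to send $\xi_x$ to $z_{0,j}$ for $x\in\cX_j$. For $l\ge1$, we can choose $f_l$ so that its Taylor polynomial of degree $r_*$ at $z_{l-1,j}$ is the constant $z_{l,j}$. In each block we include a full spanning set of neurons from that lemma and set the parameters of all other neurons to zero. The resulting $\theta^\circ$ is interior to $\Theta_B$ once $B$ exceeds a bound independent of the widths.

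The derivative of $f_L$ vanishes at every incoming state, so the earlier parameters contribute nothing to the tangent image. Perturbations of $f_L$ are constant on classes, and its output weights realize all such perturbations. This proves Proposition~\ref{prop:tangent}.

Now draw $\theta$ uniformly from any small product neighborhood of $\theta^\circ$. For $l\ge1$, consider the Taylor coefficients of $f_l$ through order $r_*$ at points $y_j$ near $z_{l-1,j}$. Their dependence on the parameters of the block is a submersion at the base point, because the neurons span and $\phi_l$ is locally invertible. The submersion theorem, with the $y_j$ as parameters, gives $c,\eta>0$ with the following property:
\begin{quote}
If every $y_j$ is within $\eta$ of $z_{l-1,j}$, then the joint law of these coefficients is at least $c$ times Lebesgue measure on the set where each is within $\eta$ of its base value.
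\end{quote}
The same lower bound holds for the $N$ values $f_0(\xi_x)$.

Choose a reference input in each class. In the events below, we require its state at each layer to stay within $\eta/2$ of the base state. This costs a constant factor. A class has \emph{spread} $O(\delta)$ if all its states are within $O(\delta)$ of the reference state. The density bound is joint over the classes, so the costs for different classes multiply.

\subsection{Flattening}
\label{app:flatten}
For a class of size $n$, put $c_0=d_0(n-1)$ and
\begin{equation}
  c_l=\min_{r\in\{1,2,\ldots\}}\frac1r\left(c_{l-1}+d_l\left[\binom{r+d_{l-1}}{d_{l-1}+1}-r\right]\right).
  \label{eq:recursion}
\end{equation}
The bracket equals $\sum_{1\le|\alpha|<r}(r-|\alpha|)$, summed over multi-indices in $d_{l-1}$ variables. Let $r_l$ attain the minimum. Define scales by $\delta_L=\eps$ and $\delta_l=\delta_{l-1}^{r_l}$.

The class has spread $O(\delta_0)$ at layer $0$ with probability $\gtrsim\delta_0^{c_0}$. At block $l$, require each Taylor coefficient of order $1\le|\alpha|<r_l$ at the reference state to have norm at most $\delta_{l-1}^{r_l-|\alpha|}$. By Taylor's theorem, spread $O(\delta_{l-1})$ becomes spread $O(\delta_l)$. By Eq.~\eqref{eq:recursion}, the accumulated probability is $\gtrsim\delta_l^{c_l}$. At the last block, also require the reference output to be within $\eps$ of its target, at cost $\eps^D$. Then $|\chi(\theta)-z^*|=O(\eps)$. Hence the LLC at $\theta^\circ$, and therefore $\lambda$, is at most
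\begin{equation}
  \frac12\sum_j\big(D+c_L(n_j)\big).
  \label{eq:upper}
\end{equation}

If $d_{l-1}=1$, then Eq.~\eqref{eq:tau} gives $c_l=d_l\,\tau(c_{l-1}/d_l)$. This is the upper bound in Theorem~\ref{thm:scalar}.

For Theorem~\ref{thm:general}, write $d=d_{l-1}$ and suppose $c_{l-1}\le(1+o(1))d\nu$ with $\nu\to\infty$. Evaluate Eq.~\eqref{eq:recursion} at $r=\lceil((d+1)!\,\nu/d_l)^{1/(d+1)}\rceil$. The bracket times $d_l$ is $(1+o(1))\nu$, so
\[
  c_l\le(1+o(1))\frac{(d+1)\nu}{r}=(1+o(1))\,d_l\,\psi_l(\nu).
\]
Induction gives $c_L(n)\le(1+o(1))D\Psi(n)$.

\subsection{Removing one direction at a time}
\label{app:fold}
Assume the widths of Theorem~\ref{thm:floor} and put $s=\min(d,n-1)$. Suppose that a class has spread $O(\delta)$. Suppose also that its differences from the reference state lie within $O(\delta^2)$ of a subspace with orthonormal basis $e_1,\ldots,e_i$. The second condition always holds with $i=s$.

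Let $A$ be the Jacobian of the next block at the reference state. Require $Ae_i$ to lie within $\delta$ of the span $W$ of $Ae_1,\ldots,Ae_{i-1}$. Within a fixed ball around $A=0$, this event has volume $\gtrsim\delta^{d-i+1}$. Each new difference is $A$ times the old one, plus $O(\delta^2)$. The new differences thus have size $O(\delta)$ and lie within $O(\delta^2)$ of $W$. We have replaced $i$ by $i-1$.

After $s$ blocks the spread is $O(\delta^2)$, at total cost $\delta^{\Delta(n)}$. Further blocks preserve this order of spread. A round of $d$ blocks therefore changes the accumulated exponent from $c$ to $(c+\Delta(n))/2$. Blocks $1,\ldots,L-1$ allow $\lfloor(L-1)/d\rfloor$ rounds. Equation~\eqref{eq:upper} consequently holds with $c_L(n)$ replaced by
\[
  \Delta(n)+\big(d(n-1)-\Delta(n)\big)\,2^{-\lfloor(L-1)/d\rfloor}.
\]
Summing over classes proves the upper bound in Theorem~\ref{thm:floor}.

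\section{Proof of the polynomial comparison lemma}
\label{app:comparison}

\begin{lemma}[Bounded interpolation]
\label{lem:interpolation}
Let $\Omega$ be a union of disjoint open polydiscs centered at the points of a finite set $Z\subset\C^d$. Let $V$ be a finite-dimensional normed space of bounded holomorphic functions on $\Omega$ that realizes all Taylor data of degree less than $N$ at $Z$. There are $r,C>0$ with the following property. For any $u_1,\ldots,u_N$ within $r$ of $Z$ and any bounded holomorphic $g$ on $\Omega$, some $P\in V$ satisfies $P(u_i)=g(u_i)$ for all $i$ and $\|P\|\le C\|g\|_\infty$.
\end{lemma}

\begin{proof}
By Cauchy's estimates, some $P_0\in V$ has the same Taylor data as $g$ and norm $\lesssim\|g\|_\infty$. On one polydisc, use coordinates $z$ centered at its center. Repeated division by coordinates gives
\[
  g-P_0=\sum_{|\alpha|=N}z^\alpha g_\alpha,
  \qquad \|g_\alpha\|_\infty\lesssim\|g\|_\infty .
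\]
Write $z^\alpha=z_{k_1}\cdots z_{k_N}$. Let $t_i$ be coordinate $k_i$ of $u_i$ if $u_i$ lies in this polydisc, and zero otherwise. The polynomial $z^\alpha-\prod_i(z_{k_i}-t_i)$ agrees with $z^\alpha$ at every $u_i$ in the polydisc and has supremum $O(r)$. Substitute it for $z^\alpha$, for every $\alpha$ and every polydisc. The resulting function $g_1$ agrees with $g-P_0$ at all the $u_i$, and $\|g_1\|_\infty\le\frac12\|g\|_\infty$ if $r$ is small. Repeat with $g_1$ and sum the geometric series in $V$.
\end{proof}

\begin{lemma}[Uniform negative moments]
\label{lem:moment}
Let $F(u,w)$ be holomorphic near $\mathcal K\times\{w_0\}$, with $\mathcal K$ compact. There are $\eta,C>0$ and a polydisc $U$ around $w_0$ such that, for all $u$ near $\mathcal K$,
\[
  \int_U|F(u,w)|^{-2\eta}\dd w\le C\Big(\sup_{w\in U}|F(u,w)|\Big)^{-2\eta}.
\]
The statement persists, with a new $C$, when $U$ or $\eta$ is decreased.
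\end{lemma}

\begin{proof}
Shrinking $U$ decreases the left side and increases the right side. Jensen's inequality handles smaller $\eta$. By compactness it now suffices to work near one point $u_0$.

Expand $F=\sum_\beta F_\beta(u)(w-w_0)^\beta$. In the Noetherian local ring at $(u_0,w_0)$, the ideal $J$ generated by all $F_\beta$ is generated by those with $|\beta|\le s$, for some $s$. If $\fm$ is the maximal ideal, then $F\in J+\fm^t$ for every $t$. Krull's intersection theorem gives $F\in J$. Thus
\[
  |F(u,w)|\le C_1M(u),\qquad M(u)=\max_{|\beta|\le s}|F_\beta(u)|,
\]
on a product of polydiscs. If $M(u)=0$, both sides of the claim are infinite. Otherwise $F(u,\cdot)/M(u)$ is bounded by $C_1$, and its largest Taylor coefficient of order at most $s$ has modulus one. By Montel's theorem, such functions form a compact family that omits zero. Fact (F2) gives $\int_U|F|^{-2\eta}\lesssim M(u)^{-2\eta}$ on a smaller polydisc $U$. Finally, $\sup_U|F|\le C_1M(u)$.
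\end{proof}

\paragraph{Choice of width.}
Consider one block, with input dimension $d$ and output dimension $d'$. For parameters in $\Theta_B$, its incoming tuple $u=(u_x)_{x\in\cX}$ lies in a compact real set $\mathcal K$ independent of the widths. Apply Lemma~\ref{lem:moment} to
\[
  F(u;w_1,\ldots,w_N)=\det\big(\sigma_{w_h}(u_x)\big)_{x\in\cX,\,h\le N}
\]
at each diagonal point $(w_0,\ldots,w_0)$ with $w_0\in[-B,B]^{d+1}$. Shrink the resulting polydisc to the form $U^N$. Finitely many of these sets $U$ cover $[-B,B]^{d+1}$, and we take a common $\eta$ for them. Fix an integer $s\ge d'/\eta$. If the width is large enough, then at every point of $\Theta_B$ at least $sN$ neurons have their inner weights in a single $U$. This is the only condition on the width used in the lower bounds.

\paragraph{The comparison space.}
Fix a fitting parameter $\theta^*$ and such a set $U$. Let $u^*$ be the incoming tuple at $\theta^*$ and $Z$ its set of entries. Partition $\cX$ into \emph{cells}: the classes if $l\ge1$, and singletons if $l=0$. Inputs in different cells have different states $u_x^*$. For $l\ge1$ this holds because their outputs differ, and for $l=0$ because their encodings differ.

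Let $\Omega$ be a union of small disjoint polydiscs around $Z$. Let $V$ consist of the functions given by one polynomial from $\cP_R$ on all the polydiscs of each cell. By Hermite interpolation, $V$ satisfies the hypothesis of Lemma~\ref{lem:interpolation}. For $u$ near $u^*$ with distinct entries, let $E_u:V\to\C^{\cX}$ be evaluation, and put
\[
  \mathcal G(u)=\det(E_uE_u^*)>0,
  \qquad
  \mathcal S(u)=\sup_{U^N}|F(u;\cdot)|.
\]

By Lemma~\ref{lem:jets}, finitely many real neurons from $U$ span another space satisfying Lemma~\ref{lem:interpolation}, provided $\Omega$ is small enough. Let $E'_u$ be their evaluation matrix. Interpolating an orthonormal basis of $V$ gives $E_u=E'_uM_u$ with $M_u$ uniformly bounded. The Cauchy--Binet formula yields
\begin{equation}
  \mathcal G(u)\lesssim\det\big(E'_u(E'_u)^*\big)\lesssim\mathcal S(u)^2.
  \label{eq:gram}
\end{equation}

\paragraph{Density of one block.}
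Draw the parameters of the block uniformly from a small complex polydisc around their values at $\theta^*$. Condition on the inner weights and put $\Sigma=(\sigma_{w_h}(u_x))_{x,h}$. Before $\phi_l$ is applied, each of the $d'$ output coordinates is a translate of $\Sigma a$, with an independent uniform vector $a$. A uniform law on a polydisc is at most a constant times the standard complex Gaussian law. The conditional density of the output tuple is therefore $\lesssim\det(\Sigma\Sigma^*)^{-d'}$.

Split the $sN$ selected neurons into $s$ independent groups $w^{(1)},\ldots,w^{(s)}$. By Cauchy--Binet,
\[
  \det(\Sigma\Sigma^*)\ge\max_g|F(u;w^{(g)})|^2\ge\prod_{g=1}^s|F(u;w^{(g)})|^{2/s}.
\]
Average over the inner weights, using Lemma~\ref{lem:moment} with exponent $d'/s$ and then Eq.~\eqref{eq:gram}. The output density is
\begin{equation}
  \lesssim\mathcal S(u)^{-2d'}\lesssim\mathcal G(u)^{-d'}.
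  \label{eq:block-density}
\end{equation}
The map $\phi_l$ is biholomorphic near each base preactivation, so applying it changes only the constant.

\paragraph{Domination.}
The block is uniformly bounded on $\Omega$. By Lemma~\ref{lem:interpolation}, each coordinate of its output tuple lies in $E_u(V_A)$, where $V_A$ is the ball in $V$ of some fixed radius $A$. Let $P$ be uniform on $V_{2A}$. Over every point of $E_u(V_A)$, the fiber of $E_u$ in $V_{2A}$ contains a ball of radius $A$. Hence $E_uP$ has density $\gtrsim\mathcal G(u)^{-1}$ there. By Eq.~\eqref{eq:block-density}, the output law of the block is at most a constant times the law of $d'$ independent copies of $E_uP$. The constant does not depend on $u$. The uniform law on $V_{2A}$ is in turn dominated by independent uniform polynomials of norm at most $2A$, one for each cell.

For block $0$ the incoming tuple is fixed. Its output has bounded density and bounded support, as does a free table. It is therefore dominated by independent uniform points in a ball. Shrink the parameter polydisc so that all later states remain in the neighborhoods used above. Their entries are almost surely distinct, since their laws have densities. Composing the dominations bounds the law of $\chi(\theta)$ by a constant times the output law of $m$ independent reference processes. This proves Eq.~\eqref{eq:comparison}.

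Under the stated bound on $Q_n$, it follows that $\lct_{\theta^*}(\chi-z^*)\ge\sum_j\kappa(n_j)$. By (F1) and Markov's inequality, the real sublevel volume near $\theta^*$ is $O(\eps^c)$ for each $c<\sum_j\kappa(n_j)$. Finitely many such neighborhoods cover the fitting parameters in $\Theta_B$. Equation~\eqref{eq:lambda} completes the proof.

\section{Proof of the lower bounds}
\label{app:lower}

By Lemma~\ref{lem:comparison}, it remains to bound $Q_n$. All states of the reference process lie in fixed balls. In each step we write $u$ for the incoming tuple, $u'$ for its image, and $d,d'$ for the two dimensions.

Let $v(z)=(z^\alpha)_{|\alpha|\le R}$. For distinct points $u_1,\ldots,u_s$, let $\omega_i$ be the distance from $v(u_i)$ to the span of $v(u_1),\ldots,v(u_{i-1})$. Then $\omega_1\ge1$, and by duality
\[
  \omega_i=\max\{|P(u_i)|:P\in\cP_R,\ \|P\|\le1,\ P(u_1)=\cdots=P(u_{i-1})=0\}.
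\]
Put $\Gamma(u_1,\ldots,u_s)=\prod_i\omega_i=|v(u_1)\wedge\cdots\wedge v(u_s)|$.

To bound a nonnegative conditional expectation from above, we may replace the uniform coefficients of one map by standard complex Gaussians, at the cost of a constant. Under that law,
\begin{equation}
  u'_i\text{ given }u'_1,\ldots,u'_{i-1}
  \text{ is complex Gaussian with covariance }\omega_i^2I_{d'}.
  \label{eq:gaussian}
\end{equation}
In particular, under the original law,
\begin{equation}
  (u'_1,\ldots,u'_s)\text{ has conditional density }
  \lesssim\Gamma(u_1,\ldots,u_s)^{-2d'}.
  \label{eq:density}
\end{equation}

\subsection{Scalar bottlenecks}
\label{app:scalar}
For $u\in\C^n$ with distinct entries and an integer $0\le b\le n-1$, define
\[
  V_b(u)=\max_{|I|=b+1}\ \prod_{i<j,\ i,j\in I}|u_i-u_j|,
\]
so that $V_0=1$. Extend to real $t\in[0,n-1]$ by making $\log V_t$ affine between integers. Put $\Phi_c=V_{\tau(c)}$ for $0\le c\le T(n-1)$. Then $\log\Phi_c$ is affine between consecutive triangular numbers, and hence between consecutive integers.

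The Vandermonde determinant is one coordinate of the wedge product defining $\Gamma$. By Eq.~\eqref{eq:density}, the images of a subset attaining $V_b(u)$ have conditional density $\lesssim V_b(u)^{-2d'}$. Throughout, $\rho$ denotes a number in $(0,1)$.

\paragraph{Step 1: integrability.}
We show that, for each integer $b\ge0$, the function $\Phi_b^{-2\rho}$ of $b+1$ points is integrable over any product of discs.

Write $b=T(i)+r$ with integers $0\le r\le i$, so that $\tau(b)=i+r/(i+1)$. Set aside one point $x_0$. Divide the others into groups $I_1,\ldots,I_i,I_{i+1}$ of sizes $1,\ldots,i,r$, omitting the last if $r=0$. Successively put $P_j(z)=\prod_{h<j}(z-x_h)$ and let $x_j$ maximize $|P_j|$ on $I_j$. Since $V_j\ge\prod_{h=1}^j|P_h(x_h)|$,
\[
  \Phi_b\ge|P_{i+1}(x_{i+1})|^{r/(i+1)}\prod_{j=1}^i|P_j(x_j)|
  \ge\prod_j\prod_{z\in I_j}|P_j(z)|^{1/j}.
\]
H\"older's inequality bounds $\int|P_j(z)|^{-2\rho/j}\dd z$ over a disc by $\sup_x\int|z-x|^{-2\rho}\dd z$, which is finite. Each $P_j$ depends only on the earlier groups. Integrating the groups in reverse order proves the claim.

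\paragraph{Step 2: one scalar block.}
Let $d'=1$ and let $0\le b\le n-1$ be an integer. Passing from $u'$ to a subtuple of $b+1$ points can only decrease $\Phi_b$. Choose the images of a subset attaining $V_b(u)$. Step~1 and the density bound give $\E[\Phi_b(u')^{-2\rho}\mid u]\lesssim V_b(u)^{-2}$. By Jensen's inequality,
\begin{equation}
  \E\big[\Phi_t(u')^{-2\rho^2}\mid u\big]\lesssim V_t(u)^{-2\rho}
  \label{eq:step}
\end{equation}
for $t=b$. Both $\log\Phi_t$ and $\log V_t$ are affine between integers, so H\"older's inequality extends Eq.~\eqref{eq:step} to all $t\in[0,n-1]$.

Take $t=\tau(c)$. If $\E\,\Phi_c(u)^{-2\rho}$ is finite for every $\rho<1$, then so is $\E\,\Phi_{\tau(c)}(u')^{-2\rho}$. Step~1 starts this induction at layer $0$ with $c=n-1$. Therefore
\begin{equation}
  \E\,\Phi_c(u^{L-1})^{-2\rho}<\infty
  \qquad\text{for }c=\tau^{L-1}(n-1)\text{ and every }\rho<1.
  \label{eq:invariant}
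\end{equation}

\paragraph{Step 3: monotonicity.}
Let $1\le b\le n-2$, and take $b+2$ points attaining $V_{b+1}$. Multiply the Vandermonde products of their subsets of size $b+1$. Each pair occurs $b$ times, so $V_{b+1}^b\le V_b^{b+2}$. Since $T(b+1)/T(b)=(b+2)/b$, the ratio $c^{-1}\log\Phi_c$ is nonincreasing along the positive triangular numbers. Between consecutive ones it is an affine function divided by $c$, and so it is monotone. It is constant on $(0,1]$. The ratio is thus nonincreasing throughout, which gives
\begin{equation}
  \Phi_{c/D}^{\,D}\ge\Phi_c .
  \label{eq:fekete}
\end{equation}

\paragraph{Step 4: the output block.}
Let $g(u)$ be the conditional probability, given $u=u^{L-1}$, that all outputs lie within $\eps$ of a fixed $y$. The density bound gives
\[
  g(u)\lesssim\big(\eps^{t+1}/V_t(u)\big)^{2D}
\]
for integer $t\in[0,n-1]$. Weighted geometric means extend this to real $t$. Take $t=\tau(c/D)$, with $c$ as in Eq.~\eqref{eq:invariant}. Using $g\le g^\rho$ and Eq.~\eqref{eq:fekete},
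\[
  g(u)\lesssim\eps^{2\rho D(1+t)}\,\Phi_c(u)^{-2\rho}.
\]
Taking expectations gives $Q_n(\eps)\lesssim\eps^{2\rho D(1+t)}$ for every $\rho<1$. Lemma~\ref{lem:comparison} applies with $\kappa(n)=D(1+t)$. Together with Appendix~\ref{app:flatten}, this proves Theorem~\ref{thm:scalar}.

\subsection{Arbitrary bottleneck widths}
\label{app:general}

\begin{lemma}[Linear systems of small codimension]
\label{lem:colength}
Let $1\le j\le R$ and $0<c<\ell_d(j)$. For a subspace $W\subset\cP_R$, put $\omega_W(z)=\max\{|P(z)|:P\in W,\ \|P\|\le1\}$. Over any fixed ball, $\int\omega_W^{-2c}$ is bounded uniformly among subspaces of codimension at most $j$.
\end{lemma}

\begin{proof}
Fix $z$, and let $J\subset\cO_z$ be the ideal generated by $W$. The space $\cP_R$ maps onto $\cO_z/\fm^{R+1}$, so $\dim\cO_z/(J+\fm^{R+1})\le j\le R$. The chain $J+\fm^i$, for $0\le i\le R+1$, cannot decrease strictly at all $R+1$ steps. Thus $\fm^i\subset J+\fm^{i+1}$ for some $i\le R$, and Nakayama's lemma gives $\fm^i\subset J$. It follows that $\dim\cO_z/J\le j$. By (F3), $\lct_z(J)\ge\ell_d(j)$.

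If $F$ lists an orthonormal basis of $W$, then $\omega_W=|F|$. For each possible dimension, these maps $F$ form a compact family that omits zero. Apply (F2).
\end{proof}

\begin{lemma}[Selection]
\label{lem:selection}
Put $b_j=\lfloor d'/\ell_d(j)\rfloor+1$, and suppose that
\begin{equation}
  1+\sum_{j=1}^{s'-1}b_j\le s\le N.
  \label{eq:budget}
\end{equation}
For $s$ points of $\C^d$, let $\Gamma_*$ be the maximum of $\Gamma$ over their subsets of size $s'$. Then $\Gamma_*^{-2d'}$ is integrable over any product of balls.
\end{lemma}

\begin{proof}
Select one point $x_1$, and take disjoint groups $I_j$ of $b_j$ further points. Let $W_j$ be the space of polynomials in $\cP_R$ vanishing at $x_1,\ldots,x_j$. Select $x_{j+1}$ to maximize $\omega_{W_j}$ on $I_j$. Then
\[
  \Gamma_*^{-2d'}\le\prod_{j=1}^{s'-1}\omega_{W_j}(x_{j+1})^{-2d'}
  \le\prod_{j=1}^{s'-1}\prod_{z\in I_j}\omega_{W_j}(z)^{-2d'/b_j}.
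\]
We have $d'/b_j<\ell_d(j)$, and $W_j$ depends only on the earlier groups. Integrate the groups in reverse order, using Lemma~\ref{lem:colength}.
\end{proof}

Set $s_0=n$. Let $s_l\ge1$ be the largest $s'$ satisfying Eq.~\eqref{eq:budget} with $s=s_{l-1}$, $d=d_{l-1}$ and $d'=d_l$. We claim that the law of $u^l$ is a finite sum of positive measures, each having a bounded marginal density on some set of $s_l$ indices.

This is clear for $l=0$. Take one summand at layer $l-1$, with index set $I$. Split it according to which subset $I'\subset I$ of size $s_l$ maximizes $\Gamma$, breaking ties in a fixed order. Pass each piece through block $l$. By Eq.~\eqref{eq:density}, its marginal density on $I'$ is at most a constant times the integral of $\Gamma_*(u_I)^{-2d_l}$ against the original summand. That integral is finite by Lemma~\ref{lem:selection}, which proves the claim.

At the last layer, the claim gives $Q_n(\eps)\lesssim\eps^{2Ds_L}$. Hence $2\lambda\ge D\sum_js_L(n_j)$. As $s'\to\infty$,
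\[
  \sum_{j<s'}b_j\sim\frac{d'(d!)^{1/d}}{d+1}\,(s')^{(d+1)/d}.
\]
Solving for $s'$ gives $s_l\sim\psi_l(s_{l-1})$, and so $s_L(n)\sim\Psi(n)$. Combining this with Eq.~\eqref{eq:upper},
\[
  D\sum_js_L(n_j)\le2\lambda\le\sum_j\big(D+c_L(n_j)\big).
\]
The summands on both sides are positive and depend only on $n_j$ and $d_0,\ldots,d_L$. The lower one is $(1+o(1))D\Psi(n_j)$, and the upper one is at most $(1+o(1))D\Psi(n_j)$. This proves Theorem~\ref{thm:general}.

\subsection{The infinite-depth limit}
\label{app:floor}
Assume the widths of Theorem~\ref{thm:floor} and put $s=\min(d,n-1)$. For $1\le i\le s$, let $h_i(u)$ be the distance from $u_{i+1}$ to the complex affine hull of $u_1,\ldots,u_i$. That hull has codimension at least $e_i=d-i+1$. Define
\[
  \Pi(u)=\prod_{i=1}^s h_i(u)^{e_i}.
\]
For $\rho<1$, the function $|z|^{-2\rho e}$ is locally integrable on $\C^e$. Integrating the points in reverse order therefore gives $\E\,\Pi(u^0)^{-2\rho}<\infty$.

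Some affine function with unit gradient vanishes at $u_1,\ldots,u_i$ and has modulus $h_i(u)$ at $u_{i+1}$. Its coefficients are bounded because the states are bounded. Thus $\omega_{i+1}\gtrsim h_i(u)$.

For a block with $d'=d$, use the Gaussian law of Eq.~\eqref{eq:gaussian}. Project $u'_{i+1}$ onto $e_i$ orthonormal directions normal to the affine hull of $u'_1,\ldots,u'_i$. A standard Gaussian $\zeta\in\C^{e}$ satisfies $\sup_y\E|\zeta+y|^{-2\rho e}<\infty$, so
\[
  \E\big[h_i(u')^{-2\rho e_i}\mid u,u'_1,\ldots,u'_i\big]
  \lesssim\omega_{i+1}^{-2\rho e_i}\lesssim h_i(u)^{-2\rho e_i}.
\]
Apply this for $i=s,\ldots,1$ and return to the uniform law. We obtain $\E[\Pi(u')^{-2\rho}\mid u]\lesssim\Pi(u)^{-2\rho}$. By induction, $\E\,\Pi(u^{L-1})^{-2\rho}<\infty$ for every $\rho<1$.

At the output block, Eq.~\eqref{eq:gaussian} bounds the conditional probability that all outputs lie within $\eps$ of $y$ by a constant times
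\[
  \eps^{2D}\prod_{i=1}^s\min\{1,\eps/h_i(u)\}^{2D}
  \le\eps^{2D+2\rho\Delta(n)}\,\Pi(u)^{-2\rho}.
\]
The inequality uses $\rho e_i\le d\le D$. Take expectations and let $\rho\uparrow1$. Lemma~\ref{lem:comparison} applies with $\kappa(n)=D+\Delta(n)$. Together with Appendix~\ref{app:fold}, this proves Theorem~\ref{thm:floor}.

\end{document}
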